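# Robust Root Inference and the Reconstruction Threshold in Contaminated Broadcast Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether model misspecification moves the reconstruction threshold of a broadcast process on a regular tree. Every edge may carry its own unknown channel from an $\eta$-contamination set around a nominal channel $M$. More generally, an adversary may overwrite a random $\eta$-fraction of the vertices, coordinating across the whole tree while seeing the states within a bounded range. For every invertible ergodic $M$, we prove that the root states can be told apart for some $\eta>0$ if and only if they can be told apart when $M$ is slightly diluted with independent noise. The threshold therefore persists for Potts models at every degree and alphabet size, and for generic channels, including where reconstruction is possible below the Kesten–Stigum bound. A single linear-time estimator has error $O(\eta)$ uniformly in the depth, and it attains the minimax risk as $\eta\to0$. For the Ising model with contaminated leaves, we recover the clean posterior down to the Kesten–Stigum bound against every adversary of bounded range. The previous guarantee for adversarial leaves required a logarithmic factor above that bound.

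## 1 Introduction

Broadcasting on a tree is the basic model of inference in a deep hierarchy. The root holds one of $q$ states, and each vertex passes its state to $d$ children through a noisy channel $M$. A learner sees the leaves and tries to recover the root. The model underlies ancestral reconstruction in phylogenetics and community detection in sparse graphs.

The problem has a phase transition. Reconstruction is possible when $d|\lambda_2(M)|^2>1$, the Kesten–Stigum (KS) bound (Kesten and Stigum, 1966; Mossel and Peres, 2003). This bound is exact for the Ising channel with correlation $\theta$ (Bleher et al., 1995; Evans et al., 2000). Other channels allow reconstruction below it (Mossel, 2001), among them Potts channels with $q\ge5$ (Sly, 2011). The exact threshold is unknown in general.

Random noise of a known form is well understood. In the Ising model, independent flips at the leaves affect neither the threshold nor the limiting accuracy (Mossel et al., 2016; Yu and Polyanskiy, 2022). For general channels, heavy enough leaf noise destroys reconstruction below the KS bound (Janson and Mossel, 2004).

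Misspecification is harder to handle. Suppose each Ising leaf at depth $t$ is overwritten by $+1$ with probability $\eta$. The leaf average then moves by about $\eta$, whereas the root moves it by only $\theta^t$. A known bias could be subtracted. A bias that varies from edge to edge cannot be learned from one sample, and a recursive estimator may amplify it at every level.

Existing guarantees exclude such biases or stay far from the threshold. Recursive majority handles unknown but *symmetric* flip rates down to the KS bound (Mossel, 2004; Daskalakis et al., 2011). Belief propagation tolerates wrong symmetric parameters deep inside the reconstruction phase (Clancy et al., 2025). Hopkins and Li (2024) allow an adversary to alter a random set of Ising leaves, provided $d\theta^2>C\log\frac{d}{1-\theta}$. They ask whether robustness extends down to the KS bound, and they propose the study of other forms of graphical model misspecification as an open direction. Some adversaries do shift the threshold, such as the edge-cutting adversary of Moitra et al. (2016). We settle the following question.

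*Does a small but arbitrary local misspecification of the model move the reconstruction threshold?*

**Our approach: a contaminated broadcast tree.** We take our starting point from Caprio et al. (2026), who study Bayesian random features. They replace the prior and likelihood by Huber contamination sets, view contamination of these inputs as a dilution of the predictive output, and deduce that the double descent peak stays in place. We apply this idea to every edge of a tree, which gives a credal network in the sense of Cozman (2000). We use none of their theorems. The difficulty is that a tree composes unboundedly many contaminated kernels, so the comparison must hold uniformly in the depth.

**Main results: contamination acts as dilution.** Let $M_s$ follow $M$ with probability $s$ and otherwise draw a fresh stationary state. Suppose $M_s$ distinguishes the root states for some $s<1$. We construct an estimator whose output, under any admissible contamination, is within $O(\eta)$ in law of the exact limiting posterior of the $M_s$ model. Conversely, $M_{1-\eta}$ is itself an admissible contamination. These two facts determine both the threshold and the limiting minimax risk.

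**Fault tolerance at no statistical cost.** The main tool is a rule that summarizes a block of the tree. Its output law is exactly unchanged when any one input channel is replaced by an arbitrary channel. Errors are then squared from one layer to the next, as in the fault-tolerant circuits of von Neumann (1956).

The invariance is a form of Neyman orthogonality (Neyman, 1959; Chernozhukov et al., 2018), and enforcing it would normally lose signal. We avoid this loss by using dilution to read a vanishing fraction of the block's leaves. The other leaves serve as a much larger calibration sample. The bound behind this step is akin to the revealment bound of Schramm and Steif (2010).

**Remark 1 (Scope).** The adversary of Hopkins and Li sees all leaves at once. We answer their question affirmatively when the adversary's view has bounded range. We make no claim about unbounded range. Our results concern small $\eta$, and we do not estimate the constants.

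**Contributions.**

- We give a necessary and sufficient condition for root inference to survive contamination of every edge.
- We construct one estimator, independent of $\eta$ and of the adversary's range, with error $O(\eta)$ at every depth.
- We identify the limiting minimax risk under contamination of both the prior and the channels.
- We recover the clean Ising posterior for all $d\theta^2>1$ against leaf adversaries of bounded range.

**Organization.** Section 2 describes the model. Section 3 states the main bound and builds the estimator. Sections 4 and 5 draw the consequences for the risk and the threshold. Section 6 gives an example, and Section 7 concludes. All proofs are in the appendix.

## 2 Broadcast Tree Model

Fix $d,q\ge2$, and consider the $d$-ary tree of depth $t$ with root $o$. Write $\sigma_v\in[q]$ for the state of vertex $v$. In the $M$ process, the children of $v$ draw their states independently from $M(\sigma_v,\cdot)$.

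Throughout, $M$ is an **irreducible, aperiodic and invertible** stochastic matrix. Let $\pi$ be its stationary law, and let $\Pi$ have every row equal to $\pi$. For $s\in(0,1]$, put
$$
\Lambda_s=sI+(1-s)\Pi,\qquad M_s=M\Lambda_s=sM+(1-s)\Pi .
$$
Then $\Lambda_s\Lambda_{s'}=\Lambda_{ss'}$, and $M_s$ is invertible with stationary law $\pi$.

States $a,b$ are *distinguishable* for a channel if the total variation distance between the leaf laws given $\sigma_o=a$ and given $\sigma_o=b$ has a positive limit as $t\to\infty$. The channel is *reconstructible* if some pair of states is distinguishable. It *separates* if every pair is.

A *lumping* of $M$ is a partition of $[q]$ such that $M(a,\mathcal C)$ depends only on the class of $a$, for each class $\mathcal C$. It is nontrivial if it has between $2$ and $q-1$ classes.

Let $X_t$ be the posterior of the root given level $t$ of the $M_s$ process, under the prior $\pi$. This is a backward martingale in the simplex $\Delta$, so it has an almost sure limit $X$. Let $\mu^s$ be the law of $X$, and let $\mu^s_a$ be its law given $\sigma_o=a$. Then
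$$
\mu^s_a(dx)=\frac{x_a}{\pi_a}\,\mu^s(dx). \tag{1}
$$

**Lemma 1 (Characterizing the Limit Posterior).** Let $s\in(0,1)$, and put $\rho_a=\sum_bM_s(a,b)\mu^s_b$.

1. There is a map $F:\Delta^d\to\Delta$ that sends $\rho_a^{\otimes d}$ to $\mu^s_a$ for every $a$.
2. States $a,b$ are distinguishable for $M_s$ if and only if $\mu_a^s\ne\mu_b^s$.
3. The distinct measures among $\mu^s_1,\dots,\mu^s_q$ are linearly independent. Their equality classes form a lumping of $M$.
4. For $s<s'\le1$, the leaves of the $M_s$ process can be simulated from those of the $M_{s'}$ process without knowing the root.

## 3 Bounding the Law of the Estimated Posterior

The contamination set of $M$ is
$$
\mathcal L_\eta=\{(1-\eta)M+\eta Q:\ Q\text{ a stochastic matrix}\}.
$$
The *credal tree* consists of all processes in which each edge uses its own element of $\mathcal L_\eta$. Our upper bounds hold for a larger class.

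**Definition 2 (Range-$h$ Adversary).** Fix $h\ge1$. Each non-root vertex is *faulty* with probability $\eta$, independently of everything else. Let $\mathcal S$ be the set of faulty vertices.

The levels are generated in order. Each vertex of the current level independently draws a provisional state from $M$, given its parent's state. A vertex outside $\mathcal S$ keeps this state. The state of $v\in\mathcal S$ is overwritten by an arbitrary function of:

- the set $\mathcal S$, the root state, and an independent random seed shared by all vertices;
- the *view* of $v$, which consists of the states of earlier levels and the provisional states of the current level, within the subtree rooted at the $h$-th ancestor of $v$. If $v$ has fewer than $h$ ancestors, this subtree is the whole tree.

The learner sees only the final states of the leaves.

**Intuition for the adversary.** Range $1$ already contains the credal tree, since a faulty $v$ can use the seed to draw from any channel $Q_v$. The shared seed also permits global coordination. For example, the adversary can fill the faulty vertices from a second broadcast process whose root is deliberately wrong.

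**Theorem 3 (Bounding the Law of the Estimated Posterior).** Suppose $M_s$ separates for some $s\in(0,1)$. There are a constant $C$ and randomized estimators $\widehat X_t\in\Delta$, depending only on $(d,M,s)$, with the following property. For all $t,h\ge1$, all $\eta\in[0,1]$, every range-$h$ adversary and every root state $r$,
$$
d_{\rm TV}\big(\operatorname{Law}(\widehat X_t\mid\sigma_o=r),\ \mu^s_r\big)\le C\,d^h\eta .
$$

The estimator makes one bottom-up pass using fixed stochastic kernels. Given these kernels, its running time is linear in the number of leaves.

### 3.1 Building the Estimator

Fix $s$ as in Theorem 3, and put $p=s^{1/3}$. We regard $\boldsymbol\mu=(\mu^s_a)_a$ as a channel from $[q]$ to $\Delta$, and write composition of channels as a product. For a matrix $B$, let $\|B\|=\max_a\sum_z|B(a,z)|$.

We first replace the posterior by a finite summary. Quantized belief propagation was studied by Jain et al. (2019). Here we need a quantization that reproduces itself exactly.

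**Lemma 4 (A Self-Reproducing Summary).** There are a finite set $\mathcal Z$ and a channel $W$ from $[q]$ to $\mathcal Z$ with positive entries and rank $q$. With $w=\pi W$, there are also kernels $T$ from $\mathcal Z$ to $\Delta$ and $U$ from $\Delta$ to $\mathcal Z$ such that
$$
M_pWT=M_s\boldsymbol\mu,\qquad \boldsymbol\mu U=W,\qquad U(z\mid x)\ge(1-p)\,w(z).
$$

The lemma yields a *one-level rule* for combining the summaries of $d$ children:

1. Keep each summary independently with probability $p$. Otherwise replace it by a fresh draw from $w$.
2. Pass each result through $T$, and apply $F$ to obtain a point of $\Delta$.
3. Pass this point through $U$.

Suppose the edges follow $M$ and each child's summary is drawn from its state through $W$. Then the three steps produce the channels $M_pW$, $\boldsymbol\mu$ and $W$ from the parent's state.

This rule may amplify errors in $W$, so we need to measure them. Let $\beta_1,\dots,\beta_m$ be a basis of the $q\times\mathcal Z$ matrices with zero row sums. Define the scores $\xi_k(a,z)=\beta_k(a,z)/W(a,z)$.

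**Lemma 5 (Measuring the Misspecification).** Consider the $M$ process on a tree of depth two with root $u$. Let $Z=(Z_l)$ be its leaves observed independently through $W$. There are functions $\psi_1,\dots,\psi_m$ of $Z$ with $\mathbb E[\psi_j\mid\sigma_u]=0$ such that
$$
\phi_{jk}(b):=\mathbb E\Big[\psi_j(Z)\sum_l\xi_k(\sigma_l,Z_l)\,\Big|\,\sigma_u=b\Big]
\quad\text{satisfies}\quad
\sum_b\pi_b\phi_{jk}(b)=d^2\,\mathbf 1\{j=k\}.
$$

This is an infinitesimal form of the three-leaf identifiability argument of Chang (1996). It leads to our main tool.

**Proposition 6 (A Block That Tolerates One Fault).** There are a depth $K$ and a kernel $G$ from $\mathcal Z^N$ to $\mathcal Z$, where $N=d^K$, with the following property. Run the $M$ process to depth $K$, observe the leaves independently through arbitrary channels $W_1,\dots,W_N$, and apply $G$. The resulting channel $\Phi(W_1,\dots,W_N)$ from the root satisfies
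$$
\|\Phi(W_1,\dots,W_N)-W\|\le\sum_{l<l'}\|W_l-W\|\,\|W_{l'}-W\| . \tag{2}
$$

To define $\widehat X_t$, write $t=nK+k$ with $1\le k\le K$. Pass each observed leaf through $W$, and apply $G$ in $n$ successive layers. Use the one-level rule on the top $k$ levels, omitting its last step at the root.

## 4 Bounding the Risk

Theorem 3 holds conditionally on the root, so the prior may be contaminated as well. Let
$$
\mathcal P_\epsilon=\{(1-\epsilon)\pi+\epsilon\nu':\ \nu'\in\Delta\}.
$$
Fix a loss $\ell(a,y)\in[0,1]$, where $y$ ranges over finitely many actions. Let $\mathcal R_t(\eta,h)$ be the minimax risk over priors in $\mathcal P_\epsilon$ and range-$h$ adversaries. The corresponding risk of the diluted model is
$$
R(s)=\max_{\nu\in\mathcal P_\epsilon}\int\min_y\sum_a\nu_a\,\ell(a,y)\,\frac{x_a}{\pi_a}\ \mu^s(dx).
$$

**Proposition 7 (Bounding the Minimax Risk).** Suppose $M_s$ separates for some $s<1$, and let $C$ be as in Theorem 3. For $0<\eta<1$,
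$$
R(1-\eta)\le\liminf_t\mathcal R_t(\eta,h)\le\limsup_t\mathcal R_t(\eta,h)\le R(s)+Cd^h\eta .
$$
For every fixed $h$, both middle terms converge to $\lim_{s'\uparrow1}R(s')$ as $\eta\to0$.

Thus, as the budget vanishes, the worst contamination costs exactly as much as independent dilution.

## 5 Contamination and the Reconstruction Threshold

**Proof roadmap and interpretation.** Theorem 3 gives sufficiency in the next result. Necessity follows from the single contaminated channel $M_{1-\eta}$. Neither direction requires knowing where the threshold is.

A family of processes is *uniformly separated* if, for all $a\ne b$, there are $[0,1]$-valued functions $\varphi_t$ of the leaves with
$$
\liminf_{t\to\infty}\Big(\inf\mathbb E[\varphi_t\mid\sigma_o=a]-\sup\mathbb E[\varphi_t\mid\sigma_o=b]\Big)>0 .
$$
The infimum and supremum range over the family.

**Theorem 8 (Persistence of the Threshold Under Contamination).** The following are equivalent.

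1. $M_s$ separates for some $s<1$.
2. The credal tree is uniformly separated for some $\eta>0$.
3. There is $c>0$ such that, for every $h\ge1$, the processes generated by range-$h$ adversaries with $\eta=c\,d^{-h}$ are uniformly separated.

**Corollary 8.1 (Potts and Generic Channels).**

(a) Let $M=\theta I+(1-\theta)\Pi$, with $\pi$ uniform and $0<\theta<1$. Let $\theta_c(d,q)$ be the uncontaminated reconstruction threshold. The conditions of Theorem 8 hold if and only if $\theta>\theta_c(d,q)$. For all but countably many such $\theta$, the limit in Proposition 7 is the uncontaminated risk $R(1)$.

(b) Suppose $M$ has no nontrivial lumping. This holds for every two-state channel and for almost every channel. The conditions of Theorem 8 then hold if and only if $M_s$ is reconstructible for some $s<1$. In particular, they hold whenever $d|\lambda_2(M)|^2>1$.

When only leaves can be faulty, a fixed amount of contamination can be removed altogether. The adversary may even be given a larger view.

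**Proposition 9 (Removing Leaf Contamination).** In the setting of Theorem 3, suppose that only leaves can be faulty and that $Cd^h\eta\le1$. For large $t$, there is a height $H=h+O(\log t)$ at which the learner can compute summaries with the following property.

The joint law of these summaries and the states on levels $0,\dots,t-H$ is within total variation $d^{-t}$ of the law in which level $t-H$ is observed independently through $W$. This remains true if every view also contains all states on levels $0,\dots,t-H$.

**Corollary 9.1 (Posterior Inference Down to the Kesten–Stigum Bound).** Consider the Ising model with $0<\theta<1$ and $d\theta^2>1$. Let $m_t$ be the posterior mean of the root given the *uncorrupted* leaves. There is $c(d,\theta)>0$ such that, for every $h$, some linear-time estimator $\widehat m_t$ satisfies
$$
\sup\ \mathbb E\,|\widehat m_t-m_t|\longrightarrow0 .
$$
The supremum is over the adversaries of Proposition 9 with $\eta\le c\,d^{-h}$.

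## 6 A Worked Example

A small calculation shows the mechanism and its potential cost. Take the Ising model with $d=3$ and parent state $\sigma$. Suppose the children's summaries $Z_i\in\{\pm1\}$ nominally satisfy $\mathbb E[Z_i\mid\sigma]=\theta b\sigma$.

Ordinary majority multiplies a small common bias by $\frac32(1-\theta^2b^2)$. This exceeds one when the signal is weak.

Instead, put $\chi_i=Z_i/(\theta b)$ and $\Psi=\frac12(\chi_1+\chi_2+\chi_3-\chi_1\chi_2\chi_3)$. If misspecification gives $\mathbb E[\chi_i\mid\sigma]=\sigma+e_i$, conditional independence yields
$$
\mathbb E[\Psi\mid\sigma]=\sigma-\tfrac12\big(\sigma(e_1e_2+e_1e_3+e_2e_3)+e_1e_2e_3\big).
$$
A single error has no effect. However, turning $\Psi$ into a bounded summary leaves a signal of order $(\theta b)^3$. For channels below the KS bound, a loss of this kind can be irreversible. Proposition 6 obtains the same cancellation while preserving the summary channel exactly.

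## 7 Conclusion

Root inference survives small contamination of every edge exactly when it survives small independent dilution. The comparison holds uniformly in the depth and extends to adversaries of bounded range. It determines the limiting minimax risk and covers the phase below the KS bound.

Our analysis leaves out singular channels, and lumpable channels for which only some pairs of states are distinguishable. Quantitative bounds on the tolerated contamination and extensions to irregular trees are natural next steps.

## A Proofs of the Results

We drop the superscript $s$ from $\mu^s$ and $\mu^s_a$ when it is fixed.

### Proof of Lemma 1

*Part 1.* By (1), $\rho_a$ has $\mu$-density $g_a(x)=\sum_bM_s(a,b)x_b/\pi_b$, which is at least $1-s$. Define the continuous map
$$
F_a(x^1,\dots,x^d)=\frac{\pi_a\prod_ig_a(x^i)}{\sum_b\pi_b\prod_ig_b(x^i)} .
$$
Bayes' rule gives $X_{t+1}=F(X_t^1,\dots,X_t^d)$, where $X^i_t$ is the posterior of child $i$ computed from its own subtree. Let $t\to\infty$. Given $\sigma_o=a$, the children's limits are independent with law $\rho_a$, which proves the claim.

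*Part 2.* The distance between the two leaf laws is $\frac12\mathbb E|X_t(a)/\pi_a-X_t(b)/\pi_b|$. By (1), it converges to $d_{\rm TV}(\mu_a,\mu_b)$.

*Part 3.* With respect to $\sum_b\pi_b\rho_b^{\otimes d}$, the measure $\rho_a^{\otimes d}$ has density $F_a/\pi_a$, and $F$ has law $\mu$. Comparing with (1), the families $(\rho_a^{\otimes d})$ and $(\mu_a)$ satisfy the same linear relations. In particular, $\mu_a=\mu_b$ if and only if $\rho_a=\rho_b$. Since $M_s$ is invertible, the families $(\mu_a)$, $(\rho_a)$ and $(\rho_a^{\otimes d})$ have a common rank $n$.

Relabel so that $\rho_1,\dots,\rho_n$ is a basis, and suppose some $\rho_a$ differs from all of these. Write $\rho_a=\sum_{i\le n}c_i\rho_i$. All the measures have mass one, so at least two coefficients are nonzero. Hence $\rho_a^{\otimes2}$ is outside the span of $\rho_1^{\otimes2},\dots,\rho_n^{\otimes2}$.

Taking marginals shows that $(\rho_a^{\otimes d})$ has rank at least $n+1$, a contradiction. Thus there are exactly $n$ distinct $\mu_a$, and they are linearly independent.

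If $\mu_a=\mu_b$, then $\rho_a=\rho_b$. Linear independence gives $M_s(a,\mathcal C)=M_s(b,\mathcal C)$ for every equality class $\mathcal C$. The same then holds for $M$.

*Part 4.* Mark each edge independently with probability $1-s/s'$. Below each topmost marked edge, replace the leaves by those of an independent $M_s$ process started from $\pi$. The result is the $M_s$ process, because $M_s=(s/s')M_{s'}+(1-s/s')\Pi$. ∎

### Proof of Lemma 4

By Lemma 1, the measures $\mu_a$ are linearly independent. So are the coordinate functions $x_a$ in $L^2(\mu)$. The matrix
$$
\Gamma(a,b)=\int x_b\,\mu_a(dx)=\pi_a^{-1}\int x_ax_b\,\mu(dx)
$$
is therefore invertible.

Partition $\Delta$ into finitely many Borel cells of sup-norm diameter at most $\zeta$. Let $\mathcal Z$ be the set of cells with positive $\mu$-mass. Write $z(x)$ for the cell containing $x$, choosing an arbitrary element of $\mathcal Z$ on the null cells. Put
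$$
w(z)=\mu(z),\qquad \bar x(z)=\int x\,\mu(dx\mid z),\qquad W^0(a,z)=\mu_a(z)=w(z)\,\bar x_a(z)/\pi_a .
$$

Regard $\bar x$ as a $\mathcal Z\times q$ matrix. The entries of $W^0\bar x$ are within $\zeta$ of those of $\Gamma$. For small $\zeta$, the matrix $\chi^0=\bar x\,(W^0\bar x)^{-1}$ therefore exists and satisfies $W^0\chi^0=I$. Its entries are bounded independently of $\zeta$.

Let $e_a(x)=(x_a-\bar x_a(z(x)))/\pi_a$. Then $\int e_a\,d\mu=0$, and $|e_a|\le\zeta/\pi_a$ holds $\mu$-almost everywhere. Define
$$
T(dx\mid z)=p\,\mu(dx\mid z)+\Big(1-p+p\sum_a\chi^0(z,a)\,e_a(x)\Big)\mu(dx).
$$
This has mass one and is nonnegative once $\zeta$ is small. Fix such a $\zeta$. Row $a$ of $W^0T$ has $\mu$-density
$$
p\,\bar x_a(z(x))/\pi_a+1-p+p\,e_a(x)=p\,x_a/\pi_a+1-p .
$$
Thus $W^0T=\Lambda_p\boldsymbol\mu$.

Set $W=\Lambda_pW^0$ and $U(z\mid x)=p\,\mathbf 1\{z(x)=z\}+(1-p)w(z)$. Then $W$ has positive entries and rank $q$, with $\pi W=w$ and $\boldsymbol\mu U=W$. Finally, $M_pWT=M\Lambda_p^3\boldsymbol\mu=M_s\boldsymbol\mu$. ∎

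### Proof of Lemma 5

Let $P_b$ be the law of $Z$ given $\sigma_u=b$. For a matrix $\beta$ with zero row sums, take $\sigma_u\sim\pi$ and replace every leaf channel by $W+\tau\beta$. Let $\dot P[\beta]$ be the derivative of the law of $Z$ at $\tau=0$. Then
$$
\sum_b\pi_b\phi_{jk}(b)=\int\psi_j\,d\dot P[\beta_k].
$$
It suffices to show that $\dot P[\beta]\in\operatorname{span}(P_1,\dots,P_q)$ forces $\beta=0$. The $\psi_j$ can then be taken to be $d^2$ times a dual family that annihilates every $P_b$.

Put $A=MW$, $B=M\beta$ and $J=M^\top\operatorname{diag}(\pi)M$. The matrix $A$ has rank $q$. The matrix $J$ is invertible, and it is the joint law of two children of $u$.

Take the marginal on two sibling leaves and one leaf with a different parent. Each $P_b$ becomes a linear combination of tensors $A_a\otimes A_a\otimes A_c$, where subscripts denote rows. The derivative $\dot P[\beta]$ becomes
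$$
\sum_{a,c}J(a,c)\big(B_a\otimes A_a\otimes A_c+A_a\otimes B_a\otimes A_c+A_a\otimes A_a\otimes B_c\big). \tag{3}
$$
Suppose $\dot P[\beta]$ lies in the span of the $P_b$. Choose vectors $\alpha_i$ with $A_a\alpha_i=\mathbf 1\{a=i\}$.

If $Ay=0$, then $y\otimes\alpha_i\otimes\mathbf 1$ annihilates every $P_b$. Pairing it with (3) gives $\pi_iB_iy=0$. Hence $B=\mathsf CA$ for some $q\times q$ matrix $\mathsf C$.

For $i\ne j$, the tensor $\alpha_i\otimes\alpha_j\otimes\alpha_k$ also annihilates every $P_b$. Pairing it with (3) gives
$$
\mathsf C_{ji}J(j,k)+\mathsf C_{ij}J(i,k)=0\qquad\text{for all }k.
$$
The rows of $J$ are linearly independent, so $\mathsf C$ is diagonal. Also $\mathsf C\mathbf 1=B\mathbf 1=0$. Thus $\mathsf C=0$, and $\beta=M^{-1}B=0$. ∎

### Proof of Proposition 6

Consider the $M$ process of depth $K\ge3$, with leaves observed through $W$. Let $Z$ be the vector of observations, and write $\mathbb E_r$ for expectation given $\sigma_o=r$. Implied constants do not depend on $K$ or on the clipping level $\tau$ introduced below. Set
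$$
\Xi_0=1,\qquad \Xi_k=N^{-1/2}\sum_l\xi_k(\sigma_l,Z_l)\quad(1\le k\le m).
$$
Given all states, the summands are independent, centered and bounded. Thus $\mathbb E_r\Xi_k^2=O(1)$.

*Step 1: a rule that reads few leaves.* Apply the one-level rule on all $K$ levels. Let $\omega$ collect its internal randomness, let $Y\in\mathcal Z$ be its output, and let $G_0(z\mid Z)$ be the resulting kernel. Then
$$
\mathbb E_rG_0(z\mid Z)=W(r,z),\qquad G_0(z\mid Z)\ge(1-p)\,w(z). \tag{4}
$$

Call a vertex *live* if the summary is kept on every edge from that vertex to the root. Liveness depends only on $\omega$, and $Y$ is a function of $\omega$ and the live leaves.

Condition on $\omega$ and all states. The scores of non-live leaves are then centered and independent of $Y$. The expected number of live leaves is $p^KN$. By Cauchy–Schwarz, every function $f$ on $\mathcal Z$ satisfies
$$
\big|\mathbb E_r[f(Y)\,\Xi_k]\big|=O\big(\|f\|_\infty\,p^{K/2}\big)\qquad(k\ge1). \tag{5}
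$$

*Step 2: calibration on the unread leaves.* Since $W$ has rank $q$, there are functions $\chi_a$ on $\mathcal Z$ with $\sum_zW(r,z)\chi_a(z)=\mathbf 1\{r=a\}$.

For a vertex $u$ at depth $K-2$, let $Z^u$ be the observations below it. Define
$$
V_0=1,\qquad V_j=N^{-1/2}\sum_{u\text{ not live}}\psi_j(Z^u)\quad(1\le j\le m).
$$
Given $\omega$ and level $K-2$, the summands are independent, centered and bounded. Thus $\mathbb E_rV_j^4=O(1)$. We claim that, as $K\to\infty$,
$$
\mathbb E_r[\chi_a(Y)\,V_j\,\Xi_k]\longrightarrow\mathbf 1\{r=a,\ j=k\}\qquad(0\le j,k\le m). \tag{6}
$$

For $j=0$, this follows from (4) and (5). Now let $j\ge1$. For each $u$, condition on $\omega$ and on all states and observations except those strictly below $u$. If $u$ is not live, this conditioning determines $Y$, while $\psi_j(Z^u)$ remains centered.

The left side of (6) therefore vanishes for $k=0$. For $k\ge1$, the term $\psi_j(Z^u)$ contributes only through the scores below $u$. The left side then equals
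$$
\mathbb E_r\Big[\chi_a(Y)\,\frac1N\sum_{u\text{ not live}}\phi_{jk}(\sigma_u)\Big]. \tag{7}
$$
Including the live vertices in this sum changes (7) by $O(p^K)$.

For any function $\phi$ on $[q]$, the average of $\phi(\sigma_u)$ over level $n$ converges to $\pi(\phi)$ in $L^2$ as $n\to\infty$. To see this, take two independent uniform vertices of that level. They have the same ancestor at depth $\lfloor n/2\rfloor$ with probability $d^{-\lfloor n/2\rfloor}$. Otherwise their states are conditionally independent given that depth, and $M^{\lceil n/2\rceil}\to\Pi$.

Level $K-2$ has $N/d^2$ vertices. By Lemma 5, (7) therefore converges to $\mathbf 1\{r=a\}\mathbf 1\{j=k\}$. This proves (6).

*Step 3: a small correction.* For $\tau\ge1$, let $[v]_\tau$ be $v$ clipped to $[-\tau,\tau]$. Averaging over $\omega$, define
$$
f_{a,j}(Z)=\mathbb E_\omega\big[\chi_a(Y)\,[V_j]_\tau\big],\qquad \Sigma_{(r,k),(a,j)}=\mathbb E_r[f_{a,j}(Z)\,\Xi_k].
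$$
We have $\|f_{a,j}\|_\infty=O(\tau)$ and $|v-[v]_\tau|\le v^2/\tau$. By the moment bounds above, clipping changes each expectation in (6) by $O(1/\tau)$. Hence $\Sigma=I+O(1/\tau)+o(1)$.

The dimension of $\Sigma$ is $q(m+1)$, which does not depend on $K$. Fix $\tau$ large enough that $\|\Sigma^{-1}\|\le2$ for all large $K$.

For $z\in\mathcal Z$, define a vector $v^z$ by $v^z_{r,0}=0$ and $v^z_{r,k}=\mathbb E_r[G_0(z\mid Z)\Xi_k]$ for $k\ge1$. Put
$$
G_1(z\mid Z)=G_0(z\mid Z)-\sum_{a,j}(\Sigma^{-1}v^z)_{a,j}\,f_{a,j}(Z).
$$
The vectors $v^z$ sum to zero over $z$, because $\mathbb E_r\Xi_k=0$ for $k\ge1$. Thus $\sum_zG_1(z\mid Z)=1$.

By (5), the correction is $O(\tau p^{K/2})$ uniformly in $Z$. The lower bound in (4) then makes $G_1$ nonnegative for large $K$. Fix such a $K$. By construction,
$$
\mathbb E_rG_1(z\mid Z)=W(r,z),\qquad \mathbb E_r[G_1(z\mid Z)\,\Xi_k]=0\quad(k\ge1). \tag{8}
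$$

*Step 4: symmetry and multilinearity.* Let $G$ be the average of $G_1$ over the automorphisms of the rooted tree. The law of the process and each $\Xi_k$ are invariant, so $G$ also satisfies (8). The automorphisms act transitively on the leaves. Hence $\mathbb E_r[G(z\mid Z)\xi_k(\sigma_l,Z_l)]$ is the same for every $l$, and by (8) it is zero.

Extend $\Phi$ to signed matrices by
$$
\Phi(B_1,\dots,B_N)(r,z)=\mathbb E_r\sum_{z_1,\dots,z_N}G(z\mid z_1,\dots,z_N)\prod_lB_l(\sigma_l,z_l).
$$
This map is multilinear, and $\|\Phi(B_1,\dots,B_N)\|\le\prod_l\|B_l\|$. We have shown that $\Phi(W,\dots,W)=W$. We have also shown that $\Phi$ vanishes when one argument has zero row sums and all the others equal $W$.

Write $\delta_l=W_l-W$. Telescoping twice, the terms with a single $\delta_l$ vanish, and we obtain
$$
\Phi(W_1,\dots,W_N)-W=\sum_{l<l'}\Phi(W,\dots,W,\delta_l,W,\dots,W,\delta_{l'},W_{l'+1},\dots,W_N).
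$$
Every channel has norm one, so (2) follows. ∎

### Proof of Theorem 3

Take $C=8N^3$. We may assume $Cd^h\eta\le1$, since the claim is otherwise trivial. Condition on the root state, the fault set $\mathcal S$ and the seed. The adversary's rules are now deterministic, and the randomness used for provisional states remains independent across vertices.

Call $u$ *sealed* if it has no faulty strict descendant within distance $h$. Every faulty vertex below a sealed $u$ has its view inside the subtree of $u$. The summary computed at $u$ is therefore obtained from $\sigma_u$ through some channel $W_u$. Summaries at sealed vertices of one level are conditionally independent given the states up to that level.

For vertices at heights $0,K,\dots,nK$, define numbers $D_u$ recursively:

- At a leaf, $D_u=0$.
- If $u$ has a faulty strict descendant within distance $K+h$, then $D_u=2$.
- Otherwise $D_u=\sum_{l<l'}D_lD_{l'}$, summing over pairs of its $N$ descendants at distance $K$.

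We claim that $\|W_u-W\|\le D_u$ for sealed $u$. The first case holds because leaves are passed through $W$. The second holds because any two channels are within distance $2$. In the third case, the $K$ levels below $u$ follow $M$, and their bottom vertices are sealed. The claim then follows from (2) by induction.

The number $D_u$ depends only on the faults strictly below $u$. These numbers are thus independent across any level. Let $\kappa_i=\mathbb ED_u$ at height $iK$, and put $x=4Nd^h\eta$. A vertex has at most $2Nd^h$ strict descendants within distance $K+h$, so
$$
\kappa_0=0,\qquad \kappa_{i+1}\le x+\tfrac12N^2\kappa_i^2 . \tag{9}
$$
Since $x\le1/(2N^2)$, induction gives $\kappa_i\le2x$ for every $i$.

Except with probability $2Nd^h\eta$, there is no fault within distance $k+h$ of the root. In that case the top $k$ levels follow $M$, and the vertices at depth $k$ are sealed. If all their channels were $W$, the output would have law exactly $\mu_r$.

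Replacing these channels by the $W_l$ costs at most $\frac12\sum_lD_l$ in total variation. Averaging over $\mathcal S$ and the seed bounds the total error by
$$
2Nd^h\eta+Nx\le Cd^h\eta .\qquad∎
$$

### Proof of Proposition 7

Fix a prior $\nu$. The Bayes risk from level $t$ of the $M_s$ process is
$$
\mathbb E\min_y\sum_a\nu_a\,\ell(a,y)\,X_t(a)/\pi_a .
$$
By bounded convergence, it tends to the integral in the definition of $R(s)$.

An adversary that fills faulty vertices with independent draws from $\pi$ generates the $M_{1-\eta}$ process. Maximizing over $\nu$ proves the lower bound.

For the upper bound, consider randomized decision rules based on one draw from $\mu^s_r$. Their risk vectors form a convex subset of $\mathbb R^q$, and $\mathcal P_\epsilon$ is compact and convex. By the minimax theorem, some rule has worst-case risk arbitrarily close to $R(s)$. Apply that rule to $\widehat X_t$ and use Theorem 3.

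By part 4 of Lemma 1, $R$ is nonincreasing and $M_{s'}$ separates for every $s'\in[s,1)$. The upper bound therefore applies to each such $s'$, with its own constant. Let $\eta\to0$ and then $s'\uparrow1$. ∎

### Proof of Theorem 8

Assume (1), and put $\gamma=\min_{a\ne b}d_{\rm TV}(\mu^s_a,\mu^s_b)$. This is positive by Lemma 1. For $a\ne b$, choose a set $A$ with $\mu_a^s(A)-\mu_b^s(A)\ge\gamma$. Let $\varphi_t$ be the probability that $\widehat X_t\in A$, given the leaves.

By Theorem 3, the advantage of $\varphi_t$ is at least $\gamma-2Cd^h\eta$. This proves (3) with $c=\gamma/(4C)$.

Condition (3) implies (2), because range-$1$ adversaries realize the credal tree. Condition (2) implies (1), because the credal tree contains the $M_s$ process for every $s\in[1-\eta,1)$. ∎

### Proof of Corollary 8.1

(a) The channel $M_s$ is the Potts channel with parameter $s\theta$. By symmetry, it separates if and only if it is reconstructible. Part 4 of Lemma 1 shows that reconstructibility is monotone in the parameter. Hence condition (1) of Theorem 8 is equivalent to $\theta>\theta_c$.

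The uncontaminated risk is also monotone in $\theta$, so it has at most countably many discontinuities. At every other $\theta$, we have $\lim_{s\uparrow1}R(s)=R(1)$.

(b) If $M_s$ is reconstructible, the lumping in Lemma 1 has at least two classes. By assumption it must then have $q$ classes, so $M_s$ separates. Each nontrivial lumping imposes a proper linear constraint on $M$, and there are finitely many partitions. This justifies "almost every."

Finally, $|\lambda_2(M_s)|=s|\lambda_2(M)|$. If $d|\lambda_2(M)|^2>1$, the KS bound makes $M_s$ reconstructible for $s$ close to one. ∎

### Proof of Proposition 9

Use the notation from the proof of Theorem 3. Put
$$
i_0=\lfloor h/K\rfloor+1,\qquad y_i=\tfrac12N^2\kappa_i .
$$
As before, $y_i\le N^2x\le\frac12$.

For $i\ge i_0$, a vertex at height $(i+1)K$ has no leaf within distance $K+h$. The term $x$ is then absent from (9), and $y_{i+1}\le y_i^2$. It follows that
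$$
\kappa_i\le y_i\le2^{-2^{\,i-i_0}} .
$$
Take $i=i_0+\lceil\log_2(2t\log_2d)\rceil$ and $H=iK$. Then $H=h+O(\log t)$ and $\kappa_i\le d^{-2t}$.

Compute the summaries at height $H$ using $i$ layers of $G$. Condition on $\mathcal S$, the seed and all states on levels $0,\dots,t-H$. This fixes the additional information in the enlarged views, so the preceding analysis applies inside each subtree of height $H$.

The roots of these subtrees are sealed, because $H>h$. Their summaries are conditionally independent, and their joint law is within $\frac12\sum_uD_u$ of the nominal one. There are at most $d^t$ such roots. The expected distance is therefore at most $d^t\kappa_i\le d^{-t}$. ∎

### Proof of Corollary 9.1

Choose $s<1$ with $d(s\theta)^2>1$, so that $M_s$ separates, and let $c=1/C$. Apply Proposition 9 and put $k=t-H$, which tends to infinity.

Since $W$ has rank two, some function $\chi$ on $\mathcal Z$ satisfies $\sum_zW(a,z)\chi(z)=a$ for $a=\pm1$. Replace each summary $z$ by a random sign with mean $\chi(z)/\|\chi\|_\infty$. This turns $W$ into a binary symmetric channel with correlation $b=1/\|\chi\|_\infty>0$.

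Let $\widetilde m_k$ be the posterior mean of the root when level $k$ is observed through this symmetric channel. Define $\widehat m_t$ by applying the same belief propagation formula to the computed signs.

We use Theorem 4 of Yu and Polyanskiy (2022), in the following form. For $d\ge2$, $\theta\in(0,1)$ and $b\in(0,1]$, the law of $\widetilde m_k$ converges weakly to a limit that does not depend on $b$.

The case $b=1$ gives $m_k$. Since $\widetilde m_k$ is the conditional expectation of $m_k$ given the noisy signs,
$$
\|m_k-\widetilde m_k\|_2^2=\mathbb Em_k^2-\mathbb E\widetilde m_k^2\longrightarrow0 .
$$
The sequence $(m_k)$ is a bounded backward martingale, so $\|m_k-m_t\|_2\to0$ as well. Proposition 9 now gives
$$
\mathbb E|\widehat m_t-m_t|\le2d^{-t}+\|\widetilde m_k-m_k\|_2+\|m_k-m_t\|_2\longrightarrow0,
$$
uniformly over the adversary. ∎
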